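# Metric Entropy Determines the Label Complexity of Active Learning for Convex Classes of Decision Boundaries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Castro and Nowak found the minimax rate of active learning for Hölder smooth decision boundaries. We determine the minimax label complexity for an arbitrary convex class of boundary functions, under Tsybakov's noise condition with any exponent $\kappa$. If $H$ is the $L_1$ metric entropy of the class, then excess risk $\epsilon$ costs
$$\sup_{\epsilon\le\delta\le\epsilon^{1/\kappa}}(\delta/\epsilon)^2\,(1+H(\delta))$$
labels, up to logarithmic factors. The upper bound needs no smoothness, bracketing or disagreement coefficient, and the strategy need not know $\kappa$. The lower bound holds for each individual class whose boundaries can be resolved by a partition of polynomial size. For all these classes, passive learning is more expensive by a factor of at least $\epsilon^{-1/\kappa}$, again up to logarithms. Both bounds rest on a change of density theorem for convex subsets of $L_1$.

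**Index Terms**

Active Learning, Minimax Bounds, Metric Entropy, Boundary Fragments, Change of Density

## I. Introduction

In *passive learning* the training examples are drawn at random, and there is a general way to find out how many are needed: one computes the metric entropy of the model [2], [3], [4]. In *active learning* the learner decides where to request each label after seeing the earlier ones. Here entropy is not enough in general. Thresholds and intervals on the line both have logarithmic entropy, yet feedback gives an exponential saving for the first class and essentially none for the second [5].

Consider a dose-response experiment. A subject has covariates $z$ and receives a dose $y$. A response is more likely than not when $y$ exceeds an unknown threshold $g^*(z)$. We may know that $g^*$ is monotone, or additive, or of bounded norm in some function space. Each such assumption, and each combination of them, confines $g^*$ to a *convex* set of functions. We would like to read off the number of trials needed from this set.

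Castro and Nowak [1] did so for Hölder balls. They obtained the rate $n^{-\kappa/(2\kappa+\rho-2)}$, where $\rho$ is the entropy exponent of the ball and $\kappa$ describes the noise. Their lower bound adds up disjoint bumps. Their upper bound interpolates line searches on a grid, and assumes a two-sided pointwise description of the noise. Although both arguments are specific to smooth functions, the answer depends on the class only through its entropy. We show that convexity is enough to explain this.

Later work has not given such a description. The adaptive strategies of [6], [7] retain Hölder boundaries and a pointwise noise condition. The general bounds of [8], [9], [10] contain the disagreement coefficient, which loses a polynomial factor already for Hölder boundaries [11], [7]. The minimax theory of [12] concerns VC classes and the worst marginal distribution.

Our result is that, for a convex class with $L_1$ entropy $H$, the label complexity is
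$$Q_\kappa(\epsilon)\triangleq\sup_{\epsilon\le\delta\le\epsilon^{1/\kappa}}\frac{\delta^2(1+H(\delta))}{\epsilon^2},\tag{1}$$
up to logarithmic factors in the number of labels and in the accuracy. The bounds are non-asymptotic and assume nothing about the shape of $H$. The lower bound needs a mild condition on the oscillation of the boundaries. Passive learning obeys the same lower bound with $\delta$ in place of $\delta^2$. When $H(\delta)$ behaves like $\delta^{-\rho}$, the active rate is
$$n^{-\min\{\kappa/(2\kappa+\rho-2),\ 1/\rho\}}.$$
Thus the rate of [1] is correct for every such class with $\rho\le2$, including the range where it is faster than $1/n$.

A general convex class has no grid, no interpolation formula and no bumps. We replace the grid by a sampling density, under which $L_1$ entropy can be used as if it were $L_2$ entropy. For subspaces, Lewis's change of density plays this role [13], [14]. A comparison of sampling and entropy for convex classes in the uniform norm is given in [15]. We replace interpolation by an online procedure that learns only from verified mistakes. In place of bumps, we use hypercontractivity to fit a large family of boundaries into a thin band.

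The procedure uses several known devices: repeated queries to verify a label [16], [12], inverse-margin weighting [17], second-order multiplicative updates [18], chaining of experts [19], randomly chosen precision levels [20], and shrinking neighborhoods [21], [22].

Section II states the problem. Section III presents the change of density. Section IV gives the lower bounds, the upper bounds and examples. Section V contains final remarks, and the proofs are in the Appendices.

## II. Problem Formulation

Let $(Z,\mu)$ be a probability space. The feature space is $Z\times[0,1]$, with points $x=(z,y)$. The marginal $P_X$ is the product of $\mu$ and Lebesgue measure. The setting of [1] is $Z=[0,1]^{d-1}$. As there, a marginal whose density with respect to this product is bounded above and below changes only constants.

Let $\mathcal G$ be a convex set of measurable functions $Z\to[0,1]$, totally bounded and of positive diameter in $L_1(\mu)$. For a class $K$, let $H_K(\delta)$ be the logarithm of the least number of closed $L_1(\mu)$ balls of radius $\delta$, with arbitrary centers, that cover $K$. Write $H=H_{\mathcal G}$.

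Put $s(x)=2\Pr(Y=1\mid X=x)-1$. We say that the distribution has *boundary* $g^*$ if $s(z,y)\ge0$ for $y>g^*(z)$ and $s(z,y)\le0$ for $y<g^*(z)$. Then $G^*=\{y\ge g^*(z)\}$ is a Bayes classifier. For a measurable set $G$, define the excess risk and the distance
$$\mathcal E(G)=\int_{G\Delta G^*}|s|\,dP_X,\qquad d_\Delta(G,G^*)=P_X(G\Delta G^*).$$
We identify a function $Z\to[0,1]$ with its epigraph, so that $d_\Delta$ becomes the $L_1$ distance.

For $1\le\kappa\le\infty$ and $A\ge2$, let $\mathcal P(\mathcal G,\kappa,A)$ consist of the distributions that have a boundary in $\mathcal G$ and satisfy Tsybakov's condition [2],
$$d_\Delta(G,G^*)\le A\,\mathcal E(G)^{1/\kappa}\quad\text{for all measurable }G.\tag{2}$$
For $\kappa=\infty$ this is no restriction. The pointwise noise conditions of [1] imply (2) for a suitable $A$.

The learner knows $\mathcal G$ and $\mu$, and collects $n$ labels under the following rules.

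**A1:** Given $X_i$ and the past, $Y_i=1$ with probability $(1+s(X_i))/2$.

**A2.1 - Passive Sampling:** The $X_i$ are independent draws from $P_X$.

**A2.2 - Active Sampling:** $X_i$ is any point chosen from the past observations and independent randomness. Points may be repeated.

The lower bounds involve one more quantity. Let $N(\tau)$ be the least number of cells in a measurable partition of $Z$ such that
$$\sum_{\text{cells }c}\mu(c)\Big(\sup_c g-\inf_c g\Big)\le\tau\quad\text{for all }g\in\mathcal G.$$
Only $\log N$ will matter. On a cube, $N(\tau)$ is polynomial in $1/\tau$ if the members of $\mathcal G$ are uniformly Hölder of any positive order, or monotone, or convex. On a finite space, $N\le|Z|$.

Each statement below specifies a logarithmic parameter $\ell\ge2$. We write $a\lesssim b$ for $a\le\ell^Cb$, where $C$ is an absolute constant unless stated otherwise.

## III. A Change of Density for Convex Classes

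Let $K$ be a nonempty convex class of measurable functions $Z\to[0,1]$. Suppose that for some $T\ge1$ and $0<\epsilon\le1/2$,
$$\delta^2H_K(\delta)\le T\epsilon^2\quad\text{for all }\delta\ge\epsilon.\tag{3}$$
If we sample $z$ from a probability density $q$ with respect to $\mu$, the relevant variance is $\|h\|_q^2\triangleq\int h^2/q\,d\mu$. Always $\|h\|_1\le\|h\|_q$, but the gap is large for functions with narrow spikes. For $k>0$ define
$$D_{k,q}(u)=\int\min\Big\{\frac{k\,u^2}{T\epsilon\,q},\ |u|\Big\}\,d\mu .$$

**Theorem 1** (Change of Density). *Assume (3), and let $\ell=\log(4T/\epsilon)$. There is a probability density $q\ge1/2$ with the following property. For every $k>0$ there is a set $F_k\subset K$ such that*
$$\log|F_k|\lesssim k,\qquad \sup_{g\in K}\min_{f\in F_k}D_{k,q}(g-f)\lesssim\epsilon .$$

To interpret this, let $r=T\epsilon/k$ and let $h$ be $u$ clipped to $[-rq,rq]$. Considering $|u|\le rq$ and $|u|>rq$ separately gives
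$$\|h\|_q^2\le rD_{k,q}(u),\qquad\|u-h\|_1\le D_{k,q}(u).\tag{4}$$
So, apart from logarithms and an $L_1$ error of order $\epsilon$, the entropy bound (3) also holds in the Hilbert norm $\|\cdot\|_q$. We mostly use the following consequence.

**Corollary 1.** *In the setting of Theorem 1, there are $f_0\in K$, an integer $p\lesssim1$, numbers $r_1,\dots,r_p>0$, and finite sets $\mathcal H_1,\dots,\mathcal H_p$ of functions bounded by one, such that*
$$r_j\log|\mathcal H_j|\lesssim T\epsilon,\qquad\max_{h\in\mathcal H_j}\|h\|_q^2\lesssim\epsilon r_j .$$
*Moreover, every $g\in K$ satisfies $\|g-f_0-\sum_jh_j\|_1\lesssim\epsilon$ for some $h_j\in\mathcal H_j$.*

Both results are proved in Appendix A. The idea is to describe a random $g\in K$ by averaging it with $m-1$ independent decoys and quantizing the average. By convexity the average lies in $K$, so its description is short. Only a fraction $1/m$ of that description concerns $g$. Nevertheless the spikes of $g$ stand out above the decoys, and a few repetitions locate them.

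## IV. Convex Classes of Boundary Fragments

### A. Minimax Lower Bounds

**Theorem 2** (Active Learning Lower Bound). *Let $0<\epsilon\le1/2$, $N=N(2^{-10}\epsilon)<\infty$ and $\ell=\log(4N/\epsilon)$. There is a constant $C$, depending only on the diameter of $\mathcal G$, such that the following holds. If $n\le\ell^{-C}Q_\kappa(\epsilon)$, every strategy obeying (A1) and (A2.2) satisfies*
$$\sup_{\mathcal P(\mathcal G,\kappa,A)}\mathbb E\,\mathcal E(\widehat G_n)\ge\ell^{-C}\epsilon .$$

The proof is in Appendix B. An ordinary packing of $\mathcal G$ does not suffice. Condition (2) allows heavy noise only on a small set, and an active learner can exploit any disagreement outside that set. The hypotheses must therefore agree at *every* point outside a thin band.

The same construction gives a larger bound for passive sampling, proved in Appendix C.

**Proposition 1** (Passive Learning Lower Bound). *Under (A1) and (A2.1), the conclusion of Theorem 2 holds whenever*
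$$n\le\ell^{-C}\sup_{\epsilon\le\delta\le\epsilon^{1/\kappa}}\frac{\delta(1+H(\delta))}{\epsilon^2}.$$
*In particular it holds for $n\le\ell^{-C}\epsilon^{-1/\kappa}Q_\kappa(\epsilon)$.*

### B. Upper Bounds

We first describe a procedure for a convex class $K$ satisfying (3) with an integer $T$. Take the objects of Corollary 1, and let $B=\lceil\log_2(1/\epsilon)\rceil$. Start with the uniform distribution $\pi_j$ on each $\mathcal H_j$. A *run* consists of $T$ rounds of the following steps.

1. Form $f=f_0+\sum_j\sum_{h\in\mathcal H_j}\pi_j(h)h$, and let $\tilde f$ be $f$ clipped to $[0,1]$.
2. Draw $z$ from $q$. Draw $U$ with density $1/(2|u|\log(1/\epsilon))$ on $\epsilon\le|u|\le1$. Put $y=\tilde f(z)+U$.
3. Choose the level $b\in\{0,\dots,B\}$ with probability $4^{-b}/2$, and choose no level with the remaining probability. If a level is chosen and $y\in[0,1]$, request $\lceil8\cdot4^b\log(1/\epsilon)\rceil$ labels at $(z,y)$. Let $\hat s$ be the average of $2Y-1$ over these labels.
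4. If labels were requested and $-\operatorname{sign}(U)\hat s\ge2^{-b-1}$, declare a mistake and set $\zeta=-\operatorname{sign}(U)2^b$. Otherwise set $\zeta=0$.
5. Let $\mathcal L(h)=\zeta h(z)/q(z)$. Multiply each $\pi_j(h)$ by $1-\mathcal L(h)/r_j+\mathcal L(h)^2/r_j^2$, and renormalize.

The run returns the function $\tilde f$ of a uniformly chosen round. Its expected number of labels is $\lesssim T$. We abort it, returning the zero function, if it would exceed twenty times this bound. The procedure returns the pointwise median $\hat g$ of an odd number of independent runs.

**Proposition 2.** *Let $0<\omega\le1/2$ and $\ell=\log(4T/(\epsilon\omega))$. With $O(\log(1/\omega))$ runs, the procedure always uses $\lesssim T$ labels. For every distribution with boundary in $K$, it achieves $\mathcal E(\hat g)\lesssim\epsilon$ with probability at least $1-\omega$.*

This is proved in Appendix D, and it needs no noise condition. Condition (2) serves to convert small excess risk into small distance from $g^*$. We can then intersect $\mathcal G$ with a smaller ball, which preserves convexity, and apply the procedure again. Appendix E carries this out and proves the following.

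**Theorem 3** (Active Learning Upper Bound). *Let $n\ge1$, $0<\epsilon_0\le1/2$ and $\ell=\log(4n/\epsilon_0)$. There is an active strategy that uses at most $n$ labels and depends only on $\mathcal G,\mu,n,\epsilon_0$, with the following property. For all $\kappa$, $A$ and $\epsilon\in[\epsilon_0,1/2]$ such that $n\ge A^2\ell^CQ_\kappa(\epsilon)$,*
$$\sup_{\mathcal P(\mathcal G,\kappa,A)}\mathbb E\,\mathcal E(\widehat G_n)\le\ell^C\epsilon .$$
*Here $C$ is an absolute constant.*

### C. Rates of Convergence

If $H(\delta)=\delta^{-\rho}$, the suprema above are attained at an endpoint, up to constants. Taking $\epsilon_0=\exp(-\log^2n)$ gives the following.

**Corollary 2.** *Suppose that $H(\delta)$ is within a power of $\log(1/\delta)$ of $\delta^{-\rho}$ for small $\delta$, where $\rho>0$, and that $N(\tau)$ is polynomial in $1/\tau$. Up to powers of $\log n$, the active minimax excess risk over $\mathcal P(\mathcal G,\kappa,A)$ is*
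$$n^{-\frac{\kappa}{2\kappa+\rho-2}}\ \text{ if }\rho\le2,\qquad n^{-1/\rho}\ \text{ if }\rho\ge2 .$$
*One strategy attains this for all $\kappa$. The passive minimax risk is at least $n^{-\min\{\kappa/(2\kappa+\rho-1),\,1/(1+\rho)\}}$, up to powers of $\log n$. For $\kappa=\infty$ the fractions involving $\kappa$ equal $1/2$.*

The case $\rho>2$ differs from [1] because (2), unlike the two-sided condition used there, admits noiseless distributions.

The table lists examples with $d-1$ covariates. Norm balls are centered at the constant $1/2$ and restricted to functions with values in $[0,1]$.

| Class of boundaries | $\rho$ | Entropy estimate |
|---|---|---|
| Sobolev ball $W^\alpha_p$, $\alpha>(d-1)/p$ | $(d-1)/\alpha$ | [23] |
| Dominating mixed smoothness $\alpha>1/2$ in $L_2$ | $1/\alpha$ | [24] |
| Convex functions | $(d-1)/2$ | [25] |
| Coordinatewise monotone functions | $d-1$ | [26] |
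| Shallow ReLU networks of bounded variation norm | $2(d-1)/(d+2)$ | [27] |

For instance, when $\kappa=1$, mixed smoothness $\alpha$ gives the rate $n^{-\alpha}$ in every dimension, up to logarithms. Theorem 3 also covers parametric models. Any convex class of dimension $k$, under any $\mu$, is learned with $k\epsilon^{-2+2/\kappa}$ labels, up to logarithms.

## V. Final Remarks

For convex classes of boundaries, finding the label complexity of active learning reduces to computing an entropy. Convexity cannot be dropped. If $\mathcal G$ consists of the indicator functions of intervals of $[0,1]$, then $Q_1(\epsilon)$ is logarithmic and $N$ is polynomial, but locating a short interval takes order $1/\epsilon$ labels [5].

Several questions remain. We have not optimized the logarithmic factors, and we do not claim the lower bound when $N=\infty$. The strategy uses the query model of [1], including repeated queries, and we have not treated finite pools. It also keeps weights on exponentially large sets. It would be valuable to attain (1) efficiently, given an oracle for linear optimization over $\mathcal G$.

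## Appendix A: Proofs of Theorem 1 and Corollary 1

Logarithms are natural, and $I$ denotes mutual information. We use Fano's inequality in this form. If $V$ is uniform on $M\ge2$ values and can be recovered from $O$ with error probability at most $0.1$, then
$$I(V;O)\ge0.9\log M-0.33\ge0.4\log M.\tag{5}$$
We also use the elementary bound
$$D_{k,q}(u+u')\le4D_{k,q}(u)+4D_{k,q}(u').\tag{6}$$

**Lemma 1.** *Assume (3). Let $k>0$, and let $g$ be a random element of $K$ with finitely many values. There are a density $q\ge1/2$ and a finitely valued random function $a:Z\to[0,1]$ such that $I(g;a)\lesssim k$ and $\mathbb ED_{k,q}(g-a)\lesssim\epsilon$.*

*Proof:* Let $J=\lceil\log_2(1/\epsilon)\rceil$, $\gamma=(10J)^{-2}$ and $R=6J+7$. We construct random functions $a_0,\dots,a_J$, deterministic functions $w_j\ge0$, and events $B_j(z)$, such that for every $z$
$$\Pr(B_j(z))\le2^{-j},\qquad|g-a_j|(z)\le\max_{i<j}2w_i(z)\mathbf 1_{B_i(z)}\ \text{ outside }B_j(z).\tag{7}$$
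All of these are defined on a finite probability space. Start with $a_0=0$, and let $B_0(z)$ be the sure event.

Put $\sigma_j=2\sum_{i<j}2^{-i/2}w_i$. By (7), the variable $(g-a_j)(z)\mathbf 1_{B_j(z)^c}$ has second moment at most $\sigma_j(z)^2$. Call its mean $b_j(z)$.

*The message.* Suppose that stage $j<J$ is complete. Let
$$m=\lceil\gamma2^j\rceil,\qquad\tau=\epsilon\max\{1,\sqrt{T/(mk)}\}.$$
By (3), $K$ has a $\tau$-cover with at most $e^{mk}$ centers. Let $\Pi$ map each member of $K$ to a nearest center. Write $(g^1,a^1)=(g,a_j)$. Take $m-1$ independent copies of the whole construction so far, giving $(g^i,a^i)$ for $2\le i\le m$.

Let $S=\sum_{i=1}^mg^i$. By convexity $S/m\in K$, so we may set $\hat S=m\Pi(S/m)$. The message is $(\hat S,a^2,\dots,a^m)$.

Given $a^1,\dots,a^m$, the $g^i$ are independent. Hence $\sum_iI(g^i;\hat S\mid a^1,\dots,a^m)\le mk$. The terms are equal by symmetry, and $a^2,\dots,a^m$ are independent of $(g,a_j)$. Therefore
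$$I(g;\text{message}\mid a_j)\le k.\tag{8}$$

*The estimate.* From the message form $V=\hat S-\sum_{i\ge2}(a^i+b_j)$. Then
$$V-g=(\hat S-S)+\sum_{i\ge2}(g^i-a^i-b_j).$$
Fix $z$. The last sum is independent of $g$. Since $m-1\le\gamma2^j$, a union bound over the copies of $B_j(z)$ and Chebyshev's inequality show that its modulus exceeds $5\sqrt{\gamma2^j}\,\sigma_j(z)$ with probability at most $\gamma+1/25\le1/20$.

For the first term, let $\vartheta=m2^{-j}/400\le1/400$ and $u_j(z)=\mathbb E|\hat S-S|(z)/\vartheta$. Then
$$\int u_j\,d\mu\le400\cdot2^j\tau.\tag{9}$$
The event $E=\{|\hat S-S|(z)>u_j(z)\}$ has probability at most $\vartheta$, and it is symmetric in $g^1,\dots,g^m$. Write $\phi(g^i)=\Pr(E\mid g^i)$. The variables $\phi(g^i)-\Pr(E)$ are projections of $\mathbf 1_E-\Pr(E)$ onto mutually orthogonal subspaces. Bessel's inequality gives $m\operatorname{Var}\phi(g)\le\vartheta$, and so
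$$\Pr(\phi(g)>1/5)\le100\vartheta/m=2^{-j-2}.$$

Set $w_j=u_j+5\sqrt{\gamma2^j}\,\sigma_j$. Given any $g$ with $\phi(g)\le1/5$, we have $|V-g|(z)>w_j(z)$ with probability at most $1/4$. Generate $R$ messages with fresh copies, and let $\bar V$ be the pointwise median of their estimates. Define $B_{j+1}(z)=\{|\bar V-g|(z)>w_j(z)\}$. By Hoeffding's inequality, its probability is at most $2^{-j-2}+e^{-R/8}\le2^{-j-1}$.

Obtain $a_{j+1}(z)$ by projecting $a_j(z)$ onto $[\bar V(z)-w_j(z),\bar V(z)+w_j(z)]$ and then clipping to $[0,1]$. Outside $B_{j+1}(z)$ this interval contains $g(z)$. There we have $|g-a_{j+1}|\le\min\{|g-a_j|,2w_j\}$, which proves (7) for $j+1$.

The $R$ messages are independent given $(g,a_j)$. Thus (8) gives $I(g;a_{j+1})\le I(g;a_j)+Rk$. Taking $a=a_J$, we get $I(g;a)\le JRk$.

*The error.* We have $\sigma_{j+1}=(1+1/J)\sigma_j+2^{1-j/2}u_j$. Using (9), $m\ge\gamma2^j$ and $(1+1/J)^J\le e$, we obtain
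$$\int\sigma_{j+1}\,d\mu\lesssim\epsilon\big(2^{j/2}+\sqrt{T/k}\big).\tag{10}$$
Let $j_*$ be the number of indices $0\le j<J$ with $2^j\le T/k$, and put $\sigma=\sigma_{j_*}$. Then $\int\sigma\lesssim\epsilon\sqrt{T/k}$. Take $q=(1+\sigma/\int\sigma)/2$, or $q=1$ if $\int\sigma=0$.

Apply (7), using the quadratic branch of $D_{k,q}$ for $j<j_*$ and the linear branch otherwise. This gives
$$\mathbb ED_{k,q}(g-a)\le2^{-J}+\frac{k}{T\epsilon}\int\frac{\sigma^2}{q}\,d\mu+\sum_{j_*\le j<J}2^{-j/2}\int\sigma_{j+1}\,d\mu .$$
Since $\int\sigma^2/q\le2(\int\sigma)^2$, the second term is $\lesssim\epsilon$. By (10), so is the third. ∎

*Proof of Theorem 1:* Fix $k$ and a finite $2\epsilon$-net $K_0\subset K$. A *scheme* consists of a density $q\ge1/2$ and finitely supported distributions $P$ and $P_g\ll P$, for $g\in K_0$, on functions $Z\to[0,1]$. Its cost at $g$ is
$$c(g)=\mathrm{KL}(P_g\|P)/k+\mathbb E_{a\sim P_g}D_{k,q}(g-a)/\epsilon .$$
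By Lemma 1 there is $L\lesssim1$, with $L\ge1$, such that every prior of full support on $K_0$ admits a scheme of average cost at most $L$.

It follows that some finite mixture of schemes has expected cost below $2L$ at every $g\in K_0$. Otherwise, separating the convex hull of the cost vectors from $(-\infty,2L)^{K_0}$ would give a prior under which every scheme costs at least $2L$. Mixing it with the uniform prior, with weights $3/4$ and $1/4$, would give a contradiction.

Let $q_k$ be the mean of the densities in this mixture. Draw $J=\lceil\log_2(1/\epsilon)\rceil$ schemes independently, with densities $q^i$ and conditionally independent outputs $a^i$. Let $a(z)=a^i(z)$ for the first $i$ with $q^i(z)\le2q_k(z)$, and let $a(z)=0$ if there is none. By Markov's inequality, the latter has probability at most $2^{-J}\le\epsilon$ for each $z$. Hence for every $g\in K_0$,
$$\mathbb ED_{k,q_k}(g-a)\le L'\epsilon,\qquad L'=4JL+1 .$$
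Also $I(g;a)\le2JLk$ under every prior on $K_0$.

Let $F_k\subset K_0$ be maximal subject to $D_{k,q_k}(f-f')>80L'\epsilon$ for distinct members. With probability at least $0.9$ we have $D_{k,q_k}(g-a)\le10L'\epsilon$. By (6), at most one member of $F_k$ is that close to $a$. So (5) gives $\log|F_k|\le5JLk$. Maximality and (6) show that every $g\in K$ has $D_{k,q_k}(g-f)\lesssim\epsilon$ for some $f\in F_k$.

Do this for $k_j=2^j\epsilon^2$, $0\le j\le p$, where $p$ is the first index with $k_p\ge T$. Let $q$ be the average of the densities $q_{k_j}$. Then $D_{k_j,q}\le(p+1)D_{k_j,q_{k_j}}$, which proves the claim for these values of $k$.

Intermediate values of $k$ are rounded up. For $k\le\epsilon^2$ a single function suffices, because $q\ge1/2$. For $k>k_p$, use a $2\epsilon$-net in $L_1$ of size at most $e^T$. ∎

*Proof of Corollary 1:* Let $F_{k_0}=\{f_0\}$ and $r_j=T\epsilon/k_j$. For each $g\in K$, choose approximants $f_j\in F_{k_j}$ as in the theorem. By (6) and $D_{2k,q}\le2D_{k,q}$, we have $D_{k_j,q}(f_j-f_{j-1})\lesssim\epsilon$.

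Let $h_j$ be $f_j-f_{j-1}$ clipped to $[-r_jq,r_jq]$, and let $\mathcal H_j$ be the set of all $h_j$ that arise. Then $\log|\mathcal H_j|\lesssim k_j$. Inequality (4) bounds both $\|h_j\|_q$ and the clipping error. Finally, $\|g-f_p\|_1\le D_{k_p,q}(g-f_p)+\epsilon$, since $k_p\ge T$. ∎

## Appendix B: Proof of Theorem 2

In this appendix and the next, constants may depend on the diameter of $\mathcal G$. The first lemma is the standard passage from global to local entropy; compare [3].

**Lemma 2.** *For $0<r\le1/2$ there are $g_0,g_1,\dots,g_M\in\mathcal G$ such that $\|g_i-g_0\|_1\le r$, $\|g_i-g_j\|_1>r/2$ for distinct $i,j\ge1$, and $H(r)\le\lceil\log_2(1/r)\rceil\log M$.*

*Proof:* Let $M(r)$ be the largest size of a family with the two distance properties. Contracting toward $g_0$ shows that $M(r)\ge M(r')$ for $r'\ge r$. The part of $\mathcal G$ within $r'$ of one of its members is covered by $M(r')$ balls of radius $r'/2$ centered in $\mathcal G$. Now halve the radius repeatedly, starting from $2^{\lceil\log_2(1/r)\rceil}r\ge1$. ∎

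We say that $K$ *lies in a band of measure $b$* if there are measurable functions $g_-,g_+$ with $\int(g_+-g_-)\,d\mu\le b$, such that $g_-\le g\le g_+$ everywhere for all $g\in K$.

**Lemma 3.** *Let $\epsilon,N,\ell$ be as in Theorem 2, and let $\epsilon\le\delta\le1$. There are $K\subset\mathcal G$ and $\tau$, with $\epsilon\lesssim\tau\le\delta$, such that*
$$\tau^2H_K(\tau)\gtrsim\delta^2(1+H(\delta)),$$
*and either $\tau\le\epsilon$ or $K$ lies in a band of measure $\delta/2$.*

We prove Lemma 3 at the end of this appendix. Choose $\delta$ attaining at least half of the supremum in (1), and take $K$ and $\tau$ from the lemma. Let $g^*$ be uniform on a maximal subset of $K$ with pairwise distances greater than $\tau$. This subset has at least $e^{H_K(\tau)}\ge2$ members. By (5), if the data carry information less than $0.4H_K(\tau)$ about $g^*$, then
$$\Pr\big(d_\Delta(\widehat G_n,G^*)\ge\tau/2\big)\ge0.1.\tag{11}$$

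*Case $\tau\le\epsilon$.* Use noiseless labels, which satisfy (2). The information is at most $n\log2$, while $H_K(\tau)\gtrsim Q_\kappa(\epsilon)$. So (11) holds, and the expected excess risk is at least $\tau/20\gtrsim\epsilon$.

*Case $\tau>\epsilon$.* Let $t=\epsilon/(2\tau)\le1/2$. Take $|s|=t$ on the band $\{g_-(z)\le y\le g_+(z)\}$ and $|s|=1$ elsewhere, with the sign determined by $g^*$.

To check (2) for finite $\kappa$, let $D=d_\Delta(G,G^*)$, and note that $t\ge\epsilon/(2\delta)\ge\delta^{\kappa-1}/2$. If $D\le\delta$, then $\mathcal E(G)\ge tD\ge D^\kappa/2$. If $D>\delta$, then $\mathcal E(G)\ge D-\delta/2\ge D^\kappa/2$.

All hypotheses agree outside the band. Inside it, their label distributions have divergence at most $t\log\frac{1+t}{1-t}\le4t^2$. The sampling rule is the same under all hypotheses, so the chain rule bounds the information by $4nt^2=n\epsilon^2/\tau^2$. This is less than $0.4H_K(\tau)$ under the assumed bound on $n$. By (11), the expected excess risk is at least $t\tau/20=\epsilon/40$. ∎

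### A. Proof of Lemma 3

Let $\epsilon'=\epsilon/\Lambda$. In this proof $\lesssim$ hides fixed powers of $\ell+\log\Lambda$. We will only need $\Lambda$ to exceed such a power, so $\Lambda=\ell^{C}$ works for a large constant $C$. The partition shows that the entropies to which we apply Theorem 1 are $O(N\log(2/\epsilon'))$. The logarithms in that theorem are therefore $O(\ell+\log\Lambda)$.

*Step 1: Choice of scale.* By convexity, $\mathcal G$ contains two functions at distance $\delta\operatorname{diam}(\mathcal G)/4$. They lie in a band of measure $\delta/2$. Taking $\tau$ to be one third of their distance gives $\tau^2H_K(\tau)\gtrsim\delta^2$. It thus suffices to obtain the bound $\delta^2H(\delta)$, assuming $H(\delta)>0$.

Choose a point of $[\epsilon',\delta]$ at which $\tau^2H(\tau)$ is at least half of its supremum on that interval. If this point is at most $\epsilon$, we are done with $K=\mathcal G$. Otherwise replace $\delta$ by it. We now have
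$$\tau^2H(\tau)\le2\delta^2H(\delta)\quad\text{for }\epsilon'\le\tau\le\delta.\tag{12}$$
Apply Lemma 2 with $r=\delta/128$, so that $\log M\gtrsim H(\delta)$. If $M<64$, the two-function example suffices. Assume that $M\ge64$.

*Step 2: A packing whose averages concentrate.* By (12), Theorem 1 applies to $\{g\in\mathcal G:\|g-g_0\|_1\le\delta\}$ with accuracy $\epsilon'$ and $T=2\delta^2H(\delta)/\epsilon'^2$. Call its density $q_1$. Choose $k\gtrsim\log M$ small enough that $|F_k|\le\sqrt M$.

At least $\sqrt M$ of the $g_i$ share an approximant $f\in F_k$. Keep only these, and again call their number $M$. Then $M\ge8$ and $\log M\gtrsim H(\delta)$. By (4),
$$g_i=f+h_i+v_i,\qquad\|h_i\|_{q_1}\lesssim\delta,\qquad\|v_i\|_1\lesssim\epsilon'.$$

Draw $m$ independent indices from any distribution. Let $g^{(m)}$ be the average of the corresponding $g_i$, and let $g^{(\infty)}$ be its mean. Since $\|\cdot\|_1\le\|\cdot\|_{q_1}$ and the latter is a Hilbert norm,
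$$\mathbb E\|g^{(m)}-g^{(\infty)}\|_1\lesssim\delta/\sqrt m+\epsilon'.$$
Changing one index changes this distance by at most $2r/m$. By the bounded differences inequality, for large $\Lambda$ we can fix $m\lesssim\delta^2/\epsilon^2$ such that, for every distribution of the indices,
$$\Pr\big(\|g^{(m)}-g^{(\infty)}\|_1>\epsilon\big)\le\epsilon'^2.\tag{13}$$

*Step 3: The band.* Take the partition into $N$ cells $c$, with masses $\mu_c$. Its mean oscillation is at most $r/8$. A bar denotes the vector of cell averages, set to zero on null cells. The vectors $u_i=\bar g_i-\bar g_0$ satisfy $\|u_i\|_1\le r$ and $\|u_i-u_j\|_1\ge r/4$ for $i\ne j$.

Let $S_{ic}=\sup_c|g_i-g_0|$, so that $\sum_c\mu_cS_{ic}\le5r/4$. Define
$$w_c=r+\frac2M\sum_iS_{ic},\qquad K=\{g\in\mathcal G:\ |g-g_0|\le e^2w_c\text{ on every cell }c\}.$$
Then $K$ is convex and lies in a band of measure $7e^2r\le\delta/2$.

Let $K'$ be the convex set of members of $\mathcal G$ at $L_1$ distance at most $\epsilon$ from $K$. Put
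$$W^2=\epsilon'^2+\sup_{\tau\ge\epsilon'}\tau^2H_{\bar K'}(\tau).$$
We will show that $W\gtrsim\delta\sqrt{\log M}$.

Apply Corollary 1 to $\bar K'$, on the space of cells, with accuracy $\epsilon'$ and $T=W^2/\epsilon'^2$. Let $q$ be its density, and let $\mathcal A=f_0+\mathcal H_1+\dots+\mathcal H_p$. For a standard Gaussian vector $\xi\in\mathbb R^N$, define
$$\Gamma(u)=\sum_c\xi_c\sqrt{\mu_c/q_c}\,u_c .$$
Its variance is $\|u\|_q^2$. The usual bound for a maximum of Gaussian variables, applied to each $\mathcal H_j$, gives
$$\mathbb E\max_{a\in\mathcal A}\Gamma(a)\lesssim W.\tag{14}$$

*Step 4: Weights correlated with $\xi$.* Let $\nu=\frac18\log(M/4)\ge\frac1{24}\log M$. We construct a smooth probability vector $\lambda(\xi)$ such that
$$\mathbb E\lambda_i\le\frac2M,\qquad|\partial_c\lambda_i|\le2\sqrt{\nu\mu_cq_c}\,\lambda_i,\qquad\mathbb E\sum_i\lambda_i\Gamma(u_i)\gtrsim\delta\sqrt\nu.\tag{15}$$

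Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|/r)/\log(1+1/r)$, and put $b_{ic}=\psi(u_{ic})\in[-1,1]$. Write $\langle\cdot,\cdot\rangle$ for the inner product with weights $\mu_c$. For $i\ne j$, the mean value theorem and the Cauchy-Schwarz inequality give
$$\langle b_i-b_j,u_i-u_j\rangle\ge\frac1{\log(1+1/r)}\sum_c\frac{\mu_c(u_{ic}-u_{jc})^2}{r+|u_{ic}|+|u_{jc}|}\ge\frac{r}{48\log(1+1/r)}.\tag{16}$$

Let $\Xi_i=\sum_c\sqrt{\nu\mu_cq_c}\,b_{ic}\xi_c$, which has variance at most $\nu$. For a set $\mathcal I$ of at least $M/2$ indices, take $\lambda_i\propto e^{\Xi_i}$ on $\mathcal I$ and $\lambda_i=0$ elsewhere. The derivative bound in (15) is immediate.

Let $\Xi$ be the average of the $\Xi_i$ over $\mathcal I$. Jensen's inequality gives $\lambda_i\le e^{\Xi_i-\Xi}/|\mathcal I|$. Hence $\mathbb E\sum_i\lambda_i^2\le e^{8\nu}/|\mathcal I|\le1/2$. Gaussian integration by parts and (16) now give
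$$\mathbb E\sum_i\lambda_i\Gamma(u_i)=\frac{\sqrt\nu}{2}\,\mathbb E\sum_{i,j}\lambda_i\lambda_j\langle b_i-b_j,u_i-u_j\rangle\gtrsim\delta\sqrt\nu .$$

These two properties are preserved by mixing over sets $\mathcal I$. For any probability vector $\pi$, the set $\mathcal I=\{i:\pi_i\le2/M\}$ has at least $M/2$ elements and gives $\sum_i\pi_i\mathbb E\lambda_i\le2/M$. By the minimax theorem for finite games, some mixture also has the first property in (15).

*Step 5: Smoothing puts the mean in the band.* Let $P_\theta F(\xi)=\mathbb E_{\xi'}F(\theta\xi+\sqrt{1-\theta^2}\,\xi')$, where $\xi'$ is an independent copy of $\xi$. Nelson's hypercontractive inequality [28] states that, in Gaussian $L_\beta$ norms,
$$\|P_\theta F\|_\beta\le\|F\|_{1+\theta^2(\beta-1)}\qquad(\beta>1,\ 0<\theta\le1).$$
Take $\beta=\log(N/\epsilon'^2)$ and $\theta^2=1/(\beta\log(1/r))$, so that $\theta\gtrsim1$. Put $\tilde\lambda_i=P_\theta\lambda_i$.

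Given $\xi$, draw indices $i_1,\dots,i_m$ independently from $\tilde\lambda(\xi)$. Let $g^{(m)}$ be the average of the corresponding functions, and let $g^{(\infty)}=\sum_i\tilde\lambda_ig_i$. Both belong to $\mathcal G$.

The function $F_c=\sum_i\lambda_iS_{ic}$ has values in $[0,1]$ and mean at most $w_c$. Since $w_c\ge r$,
$$\|P_\theta F_c\|_\beta\le w_c^{1/(1+\theta^2(\beta-1))}\le w_c\,r^{-\theta^2\beta}=ew_c .$$
Thus $\Pr(P_\theta F_c>e^2w_c)\le e^{-\beta}$. On the cell $c$ we have $|g^{(\infty)}-g_0|\le P_\theta F_c$. A union bound gives $\Pr(g^{(\infty)}\notin K)\le\epsilon'^2$. By (13), $\Pr(g^{(m)}\notin K')\le2\epsilon'^2$.

The operator $P_\theta$ is self-adjoint and multiplies linear functions by $\theta$. So (15) gives
$$\mathbb E\,\Gamma(\bar g^{(m)})=\theta\,\mathbb E\sum_i\lambda_i\Gamma(u_i)\gtrsim\delta\sqrt\nu.\tag{17}$$

*Step 6: Comparison with (14).* Let $a\in\mathcal A$ be the approximant of $\bar g^{(m)}$ if $g^{(m)}\in K'$, and the approximant of $\bar g_0$ otherwise. The remainder $v=\bar g^{(m)}-a$ is a function of the indices alone, and $(\mathbb E\|v\|_1^2)^{1/2}\lesssim\epsilon'$.

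Given $\xi$, the indices have probability $\prod_l\tilde\lambda_{i_l}(\xi)$. Integrating by parts against this product gives
$$\mathbb E\,\Gamma(v)=\sqrt\nu\;\mathbb E\sum_{c:\,\mu_c>0}\mu_cv_cV_c,\qquad V_c=\sum_{l=1}^m\frac{\partial_c\log\tilde\lambda_{i_l}(\xi)}{\sqrt{\nu\mu_cq_c}}.$$
The derivative bound in (15) passes to $\tilde\lambda$, because $\partial_cP_\theta=\theta P_\theta\partial_c$. Given $\xi$, the terms of $V_c$ are therefore independent and bounded by $2$. They are centered because $\sum_i\partial_c\tilde\lambda_i=0$. Hoeffding's inequality yields $\mathbb E\max_cV_c^2\lesssim m$. By the Cauchy-Schwarz inequality,
$$|\mathbb E\,\Gamma(v)|\lesssim\epsilon'\sqrt{\nu m}\lesssim\delta\sqrt\nu/\Lambda .$$
For large $\Lambda$ this is at most half of the lower bound in (17). Then (14) gives $W\gtrsim\delta\sqrt\nu$.

The term $\epsilon'^2$ in $W^2$ is also negligible for large $\Lambda$, and averaging over cells does not increase entropy. Hence some $\tau\ge\epsilon'$ satisfies $\tau^2H_{K'}(\tau)\gtrsim\delta^2H(\delta)$.

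If $\tau\le4\epsilon$, the class $\mathcal G$ and the scale $\tau/4$ prove the lemma. Otherwise $H_{K'}(\tau)\le H_K(\tau/2)$, and we use $K$ and the scale $\tau/2$. This scale is at most $\delta$, because $H_K(\delta)=0$. ∎

## Appendix C: Proof of Proposition 1

Choose $\delta$ attaining at least half of the supremum in the proposition, and apply Lemma 3.

If $\tau>\epsilon$, use the noisy hypotheses of Appendix B. A passive example falls in the band with probability at most $\delta/2$. The information is then at most $n\delta\epsilon^2/\tau^2$, which is less than $0.4H_K(\tau)$. The conclusion follows as before.

If $\tau\le\epsilon$, use noiseless labels and the family of Lemma 2 with $r=\tau$. Then $\log M\gtrsim(\delta/\epsilon)^2(1+H(\delta))$. A label differs from the prediction of $g_0$ with probability at most $\tau$. So each example carries information at most the binary entropy of $\tau$, which is $\lesssim\epsilon\le\delta$. Under the assumed bound on $n$, the total is less than $0.4\log M$. By (5), the expected excess risk is at least $\tau/40\gtrsim\epsilon$. ∎

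## Appendix D: Proof of Proposition 2

Consider one run, at first without aborting. We bound the sum of $\mathcal L(f-g^*)$ over the rounds from both sides.

*Lower bound.* Condition on the past and on $(z,U)$, with $y\in[0,1]$.

Suppose first that $-\operatorname{sign}(U)s(z,y)\le0$. By Hoeffding's inequality, a mistake is declared with probability at most $\epsilon$ at each level. Hence $\mathbb E|\zeta|\le\epsilon$. Since $|f-g^*|\le p+1$, all such points together contribute at least $-(p+1)\epsilon$ to $\mathbb E\mathcal L(f-g^*)$.

Suppose instead that $-\operatorname{sign}(U)s(z,y)>0$. Then $y$ lies between $\tilde f(z)$ and $g^*(z)$, so
$$\zeta\,(f-g^*)(z)\ge|\zeta|\,|U|\ge0 .$$
If also $|s(z,y)|\ge\epsilon$, some level $b$ satisfies $2^{-b}\le|s|\le2^{1-b}$. At that level a mistake is declared with probability at least $1-\epsilon\ge1/2$. Hence $\mathbb E|\zeta|\ge2^{-b}/4\ge|s|/8$.

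Now integrate over $z$ and $U$. The factor $1/q$ cancels the density of $z$, and the factor $|U|$ cancels the $1/|U|$ in the density of $U$. Misclassified points with $|s|<\epsilon$ or $|y-\tilde f(z)|<\epsilon$ account for excess risk at most $2\epsilon$. Therefore
$$\mathbb E[\mathcal L(f-g^*)\mid\text{past}]\ge\frac{\mathcal E(\tilde f)-2\epsilon}{16\log(1/\epsilon)}-(p+1)\epsilon.\tag{18}$$

*Upper bound.* Given the past and $z$, we always have $\mathbb E|\zeta|\le1$ and $\mathbb E\zeta^2\le B+1$. Let $h_j^*\in\mathcal H_j$ approximate $g^*$ as in Corollary 1. In each round,
$$\mathbb E\Big|\mathcal L\Big(g^*-f_0-\sum_jh_j^*\Big)\Big|\lesssim\epsilon .$$

We use $\log(1+x)\le x$ for the normalizing constant of each update. For the weight of $h_j^*$ we use $\log(1-x+x^2)\ge-x-x^2$. The latter holds for all real $x$: for $x\le1/2$ it follows from $\log(1-x)\ge-x-x^2$, and for $x>1/2$ from $1-x+x^2\ge3/4$. The final weight of $h_j^*$ is at most one, so
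$$\sum_{\text{rounds}}\Big(\sum_h\pi_j(h)\mathcal L(h)-\mathcal L(h_j^*)\Big)\le r_j\log|\mathcal H_j|+\frac1{r_j}\sum_{\text{rounds}}\Big(\sum_h\pi_j(h)\mathcal L(h)^2+\mathcal L(h_j^*)^2\Big).$$
For $h\in\mathcal H_j$, we have $\mathbb E[\mathcal L(h)^2\mid\text{past}]\le(B+1)\|h\|_q^2\lesssim\epsilon r_j$. The right side thus has expectation $\lesssim T\epsilon$. Summing over $j$ and using (18), we find that the output of a run has expected excess risk at most $L\epsilon$, with $L\lesssim1$.

*The median.* Call a run *good* if it is not aborted and its excess risk is at most $20L\epsilon$. By Markov's inequality, a run is good with probability at least $0.9$. With a suitable number $R=O(\log(1/\omega))$ of runs, at least $3R/4$ are good with probability at least $1-\omega$.

A point misclassified by the median is misclassified by at least $R/2$ runs, and hence by at least $R/4$ good runs. Integrating against $|s|\,dP_X$ gives $\mathcal E(\hat g)\le80L\epsilon$. ∎

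## Appendix E: Proof of Theorem 3

*The candidates.* Let $J=\lceil\log_2(1/\epsilon_0)\rceil$ and $v_j=2^{-j}$. Let $T=\lfloor n/\ell^{C_1}\rfloor$ for a large absolute constant $C_1$. We construct $\hat g_0,\dots,\hat g_J$ in turn.

Put $K_0=\mathcal G$. For $j\ge1$, fix in advance a minimal $(v_j/4)$-cover of $\mathcal G$. Let $K_j$ be the part of $\mathcal G$ within distance $v_j$ of the center nearest to $\hat g_{j-1}$. This class is nonempty and convex. It contains $g^*$ whenever $\|\hat g_{j-1}-g^*\|_1\le v_j/4$.

Let $\epsilon_j$ be the smallest number in $\{2^{-1},\dots,2^{-J}\}$ such that $\delta^2H(\delta)\le T\epsilon_j^2$ for all $\delta\in[\epsilon_j,v_j)$. It exists because $H(1/2)=0$. Then $K_j$ satisfies (3) with accuracy $\epsilon_j$. Obtain $\hat g_j$ from Proposition 2, with $\omega=\epsilon_0/(J+1)$.

These stages use at most $n/2$ labels. With probability at least $1-\epsilon_0$, we have $\mathcal E(\hat g_j)\le L\epsilon_j$ at every stage for which $g^*\in K_j$, where $1\le L\lesssim1$. Assume this event.

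*One candidate is accurate.* Let $v=\epsilon^{1/\kappa}$ and $\Lambda=16AL$. The hypothesis on $n$ gives $T\ge\Lambda^2Q_\kappa(\epsilon)$. Using (1) for $\delta\le v$, and $H(\delta)\le H(v)$ for $\delta>v$, we get
$$\epsilon_j\le2\epsilon\max\{1,\ v_j/(\Lambda v)\}.$$
Suppose that $g^*\in K_j$ and $v_j>\Lambda v$. Then $\mathcal E(\hat g_j)\le\epsilon v_j/(8Av)$, and $v_j/(8Av)\ge1$. By (2),
$$\|\hat g_j-g^*\|_1\le Av\Big(\frac{v_j}{8Av}\Big)^{1/\kappa}\le\frac{v_j}8 ,$$
so $g^*\in K_{j+1}$. Since $v_J\le v$, there is a first $j$ with $v_j\le\Lambda v$. At that stage $g^*\in K_j$, and so $\mathcal E(\hat g_j)\le2L\epsilon$.

*Selection.* Let $d_{ij}=\|\hat g_i-\hat g_j\|_1$. Divide the remaining labels equally among the pairs with $d_{ij}>0$. For each pair, sample from $P_X$ conditioned on the set where the two classifiers disagree. This gives an unbiased estimate $\hat\Delta_{ij}$ of $\mathcal E(\hat g_i)-\mathcal E(\hat g_j)$, which is an average of independent terms $\pm d_{ij}$. Put $\hat\Delta_{ij}=0$ when $d_{ij}=0$.

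By Hoeffding's inequality, with probability at least $1-\epsilon_0$ all the estimation errors are at most $\beta d_{ij}$, for a known $\beta\lesssim n^{-1/2}$. Since $Q_\kappa(\epsilon)\ge(v/\epsilon)^2$, the hypothesis on $n$ gives $\beta\le\epsilon/(8Av)$.

Output the candidate $\hat g_i$ that minimizes $\max_j(\hat\Delta_{ij}-\beta d_{ij})$. For the candidate $\hat g_{i_*}$ of least excess risk, this maximum is at most zero. The same is then true for the selected candidate. Writing $E$ for its excess risk and using (2), we obtain
$$E\le\mathcal E(\hat g_{i_*})+2\beta d_{ii_*}\le2L\epsilon+4A\beta E^{1/\kappa}.$$
If $E\ge\epsilon$, then $E^{1/\kappa}\le Ev/\epsilon$, and the last term is at most $E/2$. Hence $E\le4L\epsilon$ in all cases. The two failure events add at most $2\epsilon_0\le2\epsilon$ to the expectation. The strategy itself uses none of $\kappa$, $A$ and $\epsilon$. ∎
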